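# LINEAR INEQUALITIES WITH INDEPENDENT RANDOM DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m$ linear inequalities in $n$ unknowns whose coefficients are independent random variables with arbitrary distributions. Let $w$ be the probability that they have a solution in a given Borel set $K$, and $s$ the supremum, over the points of $K$, of the probability that the point solves them. We prove that $w\le(100(1+m/n))^n s^c$ with an absolute constant $c>0$. If $K$ is a closed convex subset of the nonnegative orthant, then also $1-s\le 2m(n+2)(1-w)^{1/(14(n+1))}$. The first bound follows from a distribution-free maximal inequality for polynomials with independent coefficients.

## 1 Introduction

Rohn and Kreslová [17] considered a system

$$Ax\le b \tag{1}$$

with an $m\times n$ matrix, each coefficient of which ranges over its own interval. They showed that if every choice of the coefficients gives a solvable system, then one vector solves all these systems. We ask what remains of this principle when only a certain fraction of the systems are solvable.

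Let the entries of $A$ and $b$ be independent random variables. Their distributions are arbitrary, and some may be constants. For a nonempty Borel set $K\subseteq\mathbb R^n$ (for instance $\mathbb R^n$, an orthant or $\mathbb Z^n$) we define two numbers:

1. the *probability of weak solvability* $w=P(Ax\le b\text{ for some }x\in K)$, where $x$ is chosen after the data are known;

2. the *probability of strong solvability* $s=\sup_{x\in K}P(Ax\le b)$, where $x$ is chosen in advance.

Clearly $s\le w$, but the two may differ. For $K=\mathbb R^n$ and the system

$$a_jx_j\le-1\qquad(j=1,\dots,n) \tag{2}$$

with $a_j$ uniform on $[-1,1]$, we have $w=1$ and $s=2^{-n}$. If the entries of a row may depend on each other, then $w$ gives no lower bound on $s$ at all. Indeed, for $K$ the unit disc and $a$ uniform on the unit circle, the single inequality $a^Tx\le-1$ has $w=1$ and $s=0$.

Theorem 1 shows that for independent entries

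$$w\le\bigl(100(1+m/n)\bigr)^n s^c,$$

whatever $K$ and the distributions are. Thus if $m=O(n)$ and $w\ge1/2$, then some fixed point succeeds with probability $e^{-O(n)}$, although there are $m(n+1)$ random data. By (2), this order cannot be improved. The theorem holds for polynomial inequalities as well, and rests on a maximal inequality which needs no moment assumptions (Theorem 2).

We then treat the two ends of the scale. Theorem 3 replaces $c$ by $1$ at the price of a larger factor, polylogarithmic in $1/s$. Theorem 4 shows that for closed convex sets of nonnegative vectors, $s$ is close to $1$ when $w$ is sufficiently close to $1$. Earlier work is discussed in the last section.

## 2 The results

We work with a system

$$f_i(x)=\sum_{|\alpha|\le d}a_{i\alpha}x^\alpha\ge0\qquad(i=1,\dots,m) \tag{3}$$

of degree at most $d$, where $d\ge1$ and the coefficients $a_{i\alpha}$ are independent. The numbers $w,s$ are defined as above, and (1) is the case $f(x)=b-Ax$.

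A prime denotes an independent copy of the data, and $P'$ the probability with respect to that copy alone. The letters $C,c$ denote positive absolute constants which may change from line to line. Events defined by existential quantifiers are projections of Borel sets, hence measurable after completion.

Our counting arguments use the following fact, which goes back to Chow [6].

**Proposition.** *Let a vector $v_g\in\mathbb R^k$ and a number $\tau_g$ be given for each $g$ in a finite set. Then distinct sets of the form $\{g;\ v_g^Tu\ge\tau_g\}$, $u\in\mathbb R^k$, have distinct sums of their vectors $v_g$.*

*Proof.* Let $S\ne\tilde S$ correspond to $u,\tilde u$. Then $v_g^T(u-\tilde u)$ is positive on $S\setminus\tilde S$ and negative on $\tilde S\setminus S$. Hence the difference of the two sums has a positive scalar product with $u-\tilde u$. ∎

To count the sums, note that for each $\eta>0$ the number of nonnegative integer $k$-vectors whose coordinates add up to at most $r$ does not exceed

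$$e^{\eta r}(1-e^{-\eta})^{-k}\le e^{\eta r}(1+1/\eta)^k. \tag{4}$$

Our main result is the following.

**Theorem 1** *There is an absolute constant $c>0$ such that for each system (3) with independent coefficients and each nonempty Borel set $K$,*

$$w\le\bigl(100\,d\,(1+m/n)\bigr)^n s^c.$$

It will be derived from a statement in which $K$ does not appear. Put

$$p_i(x)=P'\bigl(f_i'(x)\ge f_i(x)\bigr),\qquad F(x)=\sum_{i=1}^m\log\frac1{p_i(x)},\qquad D=m+n\log 2d.$$

The random function $F$ measures how unusually favourable the data are at $x$.

**Theorem 2** *There are absolute constants $C,c>0$ such that for each system (3) with independent coefficients and each $t\ge CD$,*

$$P\bigl(F(x)\ge t\text{ for some }x\in\mathbb R^n\bigr)\le e^{-ct}.$$

We need three lemmas. The first shows that an unusually large sum has one of two causes. The other two bound the probability of each cause, for all $x$ at once.

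Let $\psi(u)=\max\{-1,\min\{u,1\}\}$, $\beta=e^{-40}$ and $\lambda_0=500/\beta$. The numbers $32,64,128,\dots$ will be called *levels*. Given independent variables $X_1,\dots,X_N$, real numbers $\xi_1,\dots,\xi_N$ and $\lambda>0$, call an index $j$ *rare at level $\ell$* if

$$\xi_j>0,\qquad P(X_j\ge\xi_j)\le e^{-\ell},\qquad\sum_k\min\{P(X_k\ge\xi_j),e^{-\ell}\}\le\lambda e^{-\ell}. \tag{5}$$

**Lemma 1** *Let the $X_j$ be independent with median $0$, let $\lambda\ge\lambda_0$, and let $P(\sum X_j\ge\sum\xi_j)\le e^{-\lambda}$. Then at least one of the following holds:*

*(a) there is a $\theta>0$ with*
$$\sum_j E\psi(\theta X_j)^2\le\beta\lambda,\qquad\sum_j\bigl(\psi(\theta\xi_j)-E\psi(\theta X_j)\bigr)\ge\beta\lambda/400;$$

*(b) some distinct indices can be assigned levels at which they are rare, so that these levels add up to at least $\lambda/16$.*

*Proof.* Assume that both fail, and put $v=\beta\lambda$. The function $V(\theta)=\sum E\psi(\theta X_j)^2$ is continuous and nondecreasing, with $V(0)=0$ and limit $V_\infty=\sum P(X_j\ne0)$. If $V_\infty>v$, choose $\theta$ with $V(\theta)=v$ and let $S=\{j;\ \theta\xi_j>1\}$. Otherwise let $S=\{j;\ \xi_j>0\}$. In both cases

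$$\sum_{j\in S}P(X_j\ge\xi_j)\le v,\qquad\sum_kP(X_k\ge\xi_j)\le v\quad(j\in S). \tag{6}$$

Let $M$ be the event that some injective map $\pi$ satisfies $X_{\pi(j)}\ge\xi_j$ for all $j\in S$. We first show that

$$P(M)\ge e^{-\lambda/2}. \tag{7}$$

Since (b) fails, each $j\in S$ has a least level $\ell_j$ at which it is not rare. If $\ell_j>32$, then $j$ is rare at level $\ell_j/2$, so these $\ell_j$ add up to less than $\lambda/8$. If $\ell_j=32$, then the last condition in (5) holds by (6), hence $P(X_j\ge\xi_j)>e^{-32}$. By (6) there are at most $e^{-8}\lambda$ such indices. Consequently $\sum_{j\in S}\ell_j<\lambda/4$, and in particular $2|S|<\lambda$.

We construct disjoint blocks of indices $B_j$, $j\in S$, with

$$\sum_{k\in B_j}P(X_k\ge\xi_j)\ge e^{-\ell_j}.$$

If $P(X_j\ge\xi_j)>e^{-\ell_j}$, take $B_j=\{j\}$. For any other $j\in S$, give each index $k$ the $j$-weight $\min\{e^{\ell_j}P(X_k\ge\xi_j),1\}$. The total $j$-weight exceeds $\lambda$, because $j$ is not rare at level $\ell_j$. Collect unused indices one by one until their $j$-weight reaches $1$ for some $j$ still without a block. Give them to this $j$, and repeat. Each block removes weight less than $2$ from any $j$ that is still waiting. Since $2|S|<\lambda$, every $j$ receives a block.

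The probability that $X_k\ge\xi_j$ for some $k\in B_j$ is at least $1-\exp(-e^{-\ell_j})\ge e^{-2\ell_j}$. The blocks are independent, which gives (7).

We now use Harris's inequality: increasing events of independent variables are positively correlated. If $V_\infty\le v$, then all $X_j$ are nonnegative with probability at least $4^{-v}$, since $1-p\ge4^{-p}$ for $0\le p\le1/2$. This event and $M$ together imply $\sum X_j\ge\sum\xi_j$. As $4^{-v}e^{-\lambda/2}>e^{-\lambda}$, we have a contradiction.

Let $V(\theta)=v$. In the same way, the event $M_1$ that $\theta X_j\ge-1$ for all $j$ has probability at least $4^{-v}$. The variables $Y_j=\psi(\theta X_j)$ have median $0$, so $(EY_j)^2\le EY_j^2/2$ by the Cauchy–Schwarz inequality. Their variances are at most $1$ and add up to some $\sigma^2\in[v/2,v]$. We can therefore divide them into $q=\lfloor\sigma^2/101\rfloor$ groups, each of variance at least $100$. Since $v\ge500$, we have $v/400\le q\le v$.

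By the Berry–Esseen theorem with constant $0.8$, the sum over a group exceeds its mean by at least $1$ with probability at least $1-\Phi(0.1)-0.16>1/4$, where $\Phi$ is the standard normal distribution function. Hence the event $M_2$ that $\sum(Y_j-EY_j)\ge v/400$ has probability at least $4^{-v}$. Since (a) fails, on $M\cap M_1\cap M_2$ we have

$$\theta\sum X_j=\sum Y_j+\sum(\theta X_j-1)^+\ge\sum\psi(\theta\xi_j)+\sum(\theta\xi_j-1)^+\ge\theta\sum\xi_j.$$

The three events are increasing, so their intersection has probability at least $16^{-v}e^{-\lambda/2}>e^{-\lambda}$. This is again a contradiction. ∎

In the next two lemmas the coefficients of (3) are indexed by $j=(i,\alpha)$. Let $Z$ be the set of all arrays $z_j=y_ix^\alpha$ with $y\ge0$, $x>0$, and let

$$Z_v=\Bigl\{z\in Z;\ \sum_jE\psi(z_ja_j)^2\le v\Bigr\}.$$

**Lemma 2** *If $v\ge CD$, then*

$$P\Bigl(\sup_{z\in Z_v}\sum_j\bigl(\psi(z_ja_j)-E\psi(z_ja_j)\bigr)\ge v/1600\Bigr)\le e^{-cv}.$$

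*Proof.* First fix the values $a_j$ and a number $r>0$. Let $\Gamma_r$ consist of the vectors $g=(\psi(z_ja_j))_j$, $z\in Z$, with $\|g\|_2^2\le r$. Suppose that $N\ge2$ of them have mutual distances at least $\varepsilon\sqrt r$, where $0<\varepsilon\le1$.

For each $j$ with $a_j\ne0$, take an independent Poisson process on $(0,1]$ of intensity $3\log N/(\varepsilon^2r)$. Assign to $g$ the set of points $(j,\tau)$ of these processes with $\tau\le g_j^2$. Two vectors $g,\tilde g$ never have opposite signs in a coordinate, so $|g_j^2-\tilde g_j^2|\ge(g_j-\tilde g_j)^2$. Thus two of the $N$ sets coincide with probability at most $N^{-3}$, and all are distinct with probability at least $3/4$. By Markov's inequality applied twice, with probability at least $1/2$ at least half of the sets have at most $k=12\log N/\varepsilon^2$ points. Fix an outcome with both properties.

The condition $\tau\le g_j^2$ means

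$$\log y_i+\alpha^T\log x\ge\log(\sqrt\tau/|a_j|),$$

where a zero $y_i$ may be replaced by a sufficiently small positive number. By the Proposition, such a set is determined by its number of points in each row $i$ and by the sum of its exponents $\alpha$. Applying (4) to these two vectors, with $\eta=\varepsilon^2/48$ and $\eta/d$ respectively, we get

$$N/2\le e^{2\eta k}(1+1/\eta)^m(1+d/\eta)^n.$$

Since $e^{2\eta k}=\sqrt N$, it follows that $\log N\le CD\log(2/\varepsilon)$. As $0\in\Gamma_r$, Dudley's entropy bound [15] gives, for independent random signs $\sigma_j$,

$$E_\sigma\sup_{g\in\Gamma_r}\Bigl|\sum\sigma_jg_j\Bigr|\le C\sqrt r\int_0^1\sqrt{D\log(2/\varepsilon)}\,d\varepsilon\le C\sqrt{rD}. \tag{8}$$

Now let the $a_j$ be random. By continuity, suprema over $Z_v$ may be taken over a countable subset. Put

$$r=\sup_{Z_v}\sum\psi(z_ja_j)^2,\qquad R=E\sup_{Z_v}\Bigl|\sum\sigma_j\psi(z_ja_j)\Bigr|.$$

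Symmetrization and the contraction principle [15], applied to $u\mapsto u^2$ on $[-1,1]$, give $Er\le v+8R$. By (8), $R^2\le CD(v+8R)$, whence $R\le C(\sqrt{Dv}+D)$. The supremum $U$ in the lemma therefore satisfies $EU\le2R\le v/3200$ when $v/D$ is large enough.

Finally we use Talagrand's inequality in the form of [14, Theorem 1.1]. Consider a countable supremum $T$ of sums of centred functions of independent variables, where each summand is bounded by $1$ in absolute value and each sum has variance at most $v$. Then

$$P(T\ge ET+u)\le\exp\bigl(-u^2/(2v+4ET+3u)\bigr).$$

The lemma follows with $T=U/2$ and $u=v/6400$. ∎

For a level $\ell$, put $h_{j\ell}(u)=u$ if $P(a_j\ge u)\le e^{-\ell}$, and $h_{j\ell}(u)=0$ otherwise. Then $P(h_{j\ell}(a_j)\ne0)\le e^{-\ell}$.

A *labelling* assigns one level to each of some indices $j$, and its *weight* is the sum of the assigned levels. Given $t>0$, call it *exceptional* if there are $x>0$ and numbers $y_{i\ell}\ge0$ such that, with $z_{j\ell}=y_{i\ell}x^\alpha$,

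$$z_{j\ell}h_{j\ell}(a_j)\ge1\quad\text{whenever }j\text{ has label }\ell, \tag{9}$$

$$\sum_jP'\bigl(z_{j\ell}h_{j\ell}(a_j')\ge1\bigr)\le te^{-\ell}\quad\text{for each level }\ell. \tag{10}$$

This event depends only on the labelled coefficients.

**Lemma 3** *An exceptional labelling of weight at least $t/64$ exists with probability at most $10\cdot2^m(1+d)^ne^{-t/256}$.*

*Proof.* Fix an integer $W\ge t/64$, and let $Q_W$ be the expected number of exceptional labellings of weight $W$. For each $j$ and each level $\ell\le W$, take $R_\ell=\lceil e^{\ell/2}\rceil$ independent copies of $a_j$, and give each of them the weight $\ell$.

A *selection* is a set of copies of total weight $W$ which belong to distinct indices $j$. Call it exceptional if the corresponding labelling is exceptional for the selected values. Each labelling of weight $W$ corresponds to at least $e^{W/2}$ selections. The expected number of exceptional selections is thus at least $e^{W/2}Q_W$.

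For given $x,y$, the *hit set* consists of the copies whose value $u$ satisfies $z_{j\ell}h_{j\ell}(u)\ge1$. Condition on the values of an exceptional selection, and fix $x,y$ satisfying (9), (10). The other copies in the hit set have expected total weight at most

$$t\sum_\ell\ell R_\ell e^{-\ell}\le t/128\le W/2.$$

So with conditional probability at least $1/2$, the selection is contained in a hit set of weight at most $2W$.

We count such hit sets for fixed values of all the copies. By the Proposition, a hit set is determined by its numbers of copies for each pair $(i,\ell)$ and by the sum of its exponents. For the former there are at most

$$e^{W/8}\prod_\ell(1-e^{-\ell/16})^{-m}\le2^me^{W/8}$$

possibilities. The set has at most $W/16$ members, so by (4) there are at most $e^{W/16}(1+d)^n$ possibilities for the latter. Each of these sets has at most $e^{W/16}$ subsets. Therefore

$$\tfrac12e^{W/2}Q_W\le2^m(1+d)^ne^{W/4}.$$

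Summing over $W\ge t/64$ completes the proof. ∎

*Proof of Theorems 1 and 2.* We begin with Theorem 2. There are $3^n$ sign vectors of $x$. Fix one and absorb it into the coefficients, so that only $x>0$ need be considered. Adding constants to the coefficients does not change $F$, so we may assume that they have median $0$.

Let $t\ge2\lambda_0m$ and $F(x)\ge t$. The rows with $\log(1/p_i(x))<\lambda_0$ contribute at most $t/2$ to $F(x)$. For the others put $\lambda_i=\min\{\log(1/p_i(x)),t/2\}$, and choose a minimal set of them with $\sum\lambda_i\ge t/2$. This sum is at most $t$. Apply Lemma 1 to each chosen row, with $X_\alpha=a'_{i\alpha}x^\alpha$, $\xi_\alpha=a_{i\alpha}x^\alpha$ and $\lambda=\lambda_i$. One of the two alternatives holds for a set of rows with $\sum\lambda_i\ge t/4$.

If it is (a), take $y_i=\theta_i$ in these rows and $y_i=0$ elsewhere. Then the event of Lemma 2 occurs with $v=\beta t$.

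If it is (b), the assigned levels form a labelling of weight at least $t/64$. Let $y_{i\ell}$ be the reciprocal of the smallest $\xi_\alpha$ with label $\ell$ in row $i$, and $y_{i\ell}=0$ if there is none. Then (9) holds. By the last condition in (5), row $i$ contributes at most $\lambda_ie^{-\ell}$ to the sum in (10). Hence the labelling is exceptional.

For $t\ge CD$, the probability in Theorem 2 is thus at most

$$3^n\bigl(e^{-c\beta t}+10\cdot2^m(1+d)^ne^{-t/256}\bigr).$$

After adjusting the constants, this proves Theorem 2. Denote its constants by $C_2\ge1$ and $c_2$.

For Theorem 1 we use Warren's theorem [19]: $M\ge n$ polynomials of degree at most $d$ in $n$ variables have at most $(4edM/n)^n$ sign vectors without zeros. Padding the list and adding a small positive constant to the polynomials, we see that $2m$ of them have at most

$$\Pi=\bigl(8ed(1+m/n)\bigr)^n$$

patterns of negative and nonnegative values.

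Let $\lambda\ge0$ be any number with $s\le e^{-\lambda}$. We prove the bound with $e^{-c\lambda}$ in place of $s^c$. We may assume $\lambda\ge400C_2n\log2d$, since otherwise the bound exceeds $1$ for $c\le1/(400C_2)$. Put

$$\gamma=\frac1{32C_2},\qquad s_i(x)=P(f_i(x)\ge0),\qquad I(x)=\{i;\ f_i'(x)<0\},$$

and let $V(x)=E|I(x)|=\sum(1-s_i(x))$. We distinguish two kinds of solutions $x\in K$ of (3).

Suppose first that $V(x)\ge\gamma\lambda$. Since $\gamma\lambda\ge8$, Chebyshev's inequality gives $|I(x)|\ge\gamma\lambda/2$ with $P'$-probability at least $1/2$. Now exchange $f_i$ with $f_i'$ at random, independently for each $i$; this preserves the joint distribution. For a fixed pattern of the $2m$ polynomials, the probability that all unprimed ones are nonnegative while at least $\gamma\lambda/2$ primed ones are negative is at most $2^{-\gamma\lambda/2}$. So a solution of the first kind exists with probability at most $2\Pi\,2^{-\gamma\lambda/2}$.

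Suppose next that $V(x)<\gamma\lambda$. The numbers $\mu_i=\min\{\log(1/s_i(x)),\lambda\}$ add up to at least $\lambda$. The rows with $s_i(x)\ge1/10$ contribute at most $3V(x)\le\lambda/2$, and each other row belongs to $I(x)$ with probability at least $9/10$. By Markov's inequality, with $P'$-probability at least $1-1/4-1/5>1/2$ we have both

$$|I(x)|\le4\gamma\lambda,\qquad\sum_{i\in I(x)}\mu_i\ge\lambda/4.$$

Since $x$ solves (3), $p_i(x)\le s_i(x)$. Hence the function $F$ of the subsystem $I(x)$ reaches $\lambda/4$. Given the primed data, there are at most $\Pi$ possible sets $I(x)$, and this list does not depend on the unprimed data. Theorem 2 applies to each of them of size at most $4\gamma\lambda$, because $C_2(4\gamma\lambda+n\log2d)\le\lambda/4$. So a solution of the second kind exists with probability at most $2\Pi e^{-c_2\lambda/4}$.

Altogether $w\le4\Pi e^{-c\lambda}$. As $32e<100$, Theorem 1 is proved. ∎

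We return to the linear system (1), and write it as $f_i(x)=\sum_{j=0}^na_{ij}x_j\ge0$ with $x_0=1$. The next result implies that for fixed $m,n$ the ratio $\log w/\log s$ tends to $1$ as $s\to0^+$, uniformly in $K$ and in the distributions.

**Theorem 3** *For a linear system (1) with independent coefficients and a Borel set $K$ with $s>0$,*

$$w\le s\,\bigl(2mn\log(e/s)\bigr)^{Cn\log2n}.$$

*Proof.* Put $\varepsilon=1/(m(2n+1))$, $\eta=\varepsilon s$ and $G=\lceil\varepsilon^{-1}\log(1/\eta)\rceil+1$. For a random variable $Y$ with values in $\mathbb R\cup\{\infty\}$, let $\gamma_k$ ($1\le k<G$) be the largest value with $P(Y\ge\gamma_k)\ge e^{-k\varepsilon}$, and let $\gamma_G=\infty$. The *state* of $Y$ is the least $k$ with $\gamma_k\ge Y$, and its *rounding* is $\hat Y=\gamma_k$. Since $P(Y>\gamma_k)\le e^{-k\varepsilon}$, we have

$$\hat Y\ge Y,\qquad P(\hat Y\ge u)\le e^\varepsilon P(Y\ge u)+\eta\quad\text{for all }u. \tag{11}$$

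Fix one of the $2^n$ closed orthants; after changing signs, it is $x\ge0$. For $x\in K$ in this orthant, evaluate each $f_i(x)$ along a binary tree with $n+1$ leaves and height $h=\lceil\log_2(n+1)\rceil$. The leaves have the values $\hat a_{ij}x_j$, with the convention $\infty\cdot0=\infty$. An inner node has as its value the rounding of the sum of the values of its children.

Let a subtree with $k$ nodes have value $T$ and exact sum $S$. Then $T\ge S$ and

$$P(T\ge u)\le e^{k\varepsilon}\bigl(P(S\ge u)+k\eta\bigr)\quad\text{for all }u.$$

This follows by induction: the two children are independent, so we may replace their values by the exact sums one at a time, and then use (11).

Let $\mathcal E_x$ be the event that all $m$ roots have nonnegative values. It contains the event that $x$ solves (1), and

$$P(\mathcal E_x)\le e\prod_i\bigl(s_i(x)+s/m\bigr)\le e\bigl(s+(1+s/m)^m-1\bigr)\le e^2s.$$

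It remains to count the distinct events $\mathcal E_x$. We describe an inner node by two things. One is the table giving its state in terms of the states of its children. The other gives, for each $k<G$, the lexicographically first pair of states of the children whose values add up to $\gamma_k$.

Suppose that the descriptions below some height are fixed. Then the states of those nodes are fixed random variables, and the value of each state is an affine function of $x$ or is $\infty$. At a node of the next height there are $G^2$ possible sums, with fixed probabilities. Their ordering at $x$, including ties, determines the description of the node. So all descriptions at that height are determined by the signs of at most $mnG^4$ affine functions. Once all descriptions are fixed, $\mathcal E_x$ is determined by the signs of at most $mG$ further affine functions.

Since $M$ affine functions on $\mathbb R^n$ have at most $(2M+1)^n$ sign vectors, we obtain

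$$w\le e^2s\,2^n(2mnG^4+1)^{n(h+1)},$$

which implies the assertion. ∎

For $w$ close to $1$, example (2) shows that a restriction on $K$ is needed if $s$ is to be close to $1$.

**Theorem 4** *For a linear system (1) with independent coefficients and a nonempty closed convex set $K$ contained in the nonnegative orthant,*

$$1-s\le2m(n+2)\,(1-w)^{1/(14(n+1))}.$$

*Proof.* Let $0<\delta<(1-s)/(m(n+2))$. We must show that $1-w\ge(\delta/2)^{14(n+1)}$. Intersecting $K$ with growing balls, we may assume that it is compact.

Choose $\tau_{ij}$ with $P(a_{ij}<\tau_{ij})\le\delta\le P(a_{ij}\le\tau_{ij})$. Put $\tilde a_{ij}=\max\{a_{ij},\tau_{ij}\}$, and let $\mu_i=\prod_j\mu_{ij}$ be the distribution of the $i$-th truncated row. Let $U_i$ be the set of mean vectors of all compactly supported probability measures $\nu$ with relative entropy $H(\nu|\mu_i)\le\log(1/\delta)$. This set is convex.

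If $\sum_ju_jx_j\ge0$ for all $u\in U_i$, then $P(\sum_j\tilde a_{ij}x_j<0)\le\delta$. Otherwise, conditioning on a sufficiently large bounded part of that event would give a contrary $u\in U_i$. Such an $x$ therefore violates the $i$-th inequality of (1) with probability at most $(n+2)\delta$. By the choice of $\delta$, no $x\in K$ has this property for all $i$.

By Helly's theorem, some at most $n+1$ of the inequalities $\sum_ju_jx_j\ge0$, $u\in\bigcup U_i$, have no common solution in $K$. By the minimax theorem, a convex combination of their left-hand sides is negative on $K$. Terms from the same $U_i$ can be merged by convexity. We obtain a set $I$ of at most $n+1$ rows, numbers $y_i>0$, and vectors $u_i\in U_i$ with corresponding measures $\nu_i$, such that

$$\sum_{i\in I}\sum_jy_iu_{ij}x_j<0\qquad(x\in K).$$

As $x\ge0$ on $K$, the system has no solution in $K$ if all the events

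$$\mathcal E_j=\Bigl\{\sum_{i\in I}y_ia_{ij}\le\sum_{i\in I}y_iu_{ij}\Bigr\}\qquad(j=0,\dots,n)$$

occur. These events are independent. Let $\nu_{ij}$ be the marginals of $\nu_i$, and $\kappa_j=\sum_{i\in I}H(\nu_{ij}|\mu_{ij})$. Since each $\mu_i$ is a product measure,

$$\sum_j\kappa_j\le\sum_{i\in I}H(\nu_i|\mu_i)\le(n+1)\log(1/\delta). \tag{12}$$

Fix $j$, and put $Y_i=y_i(\tilde a_{ij}-\tau_{ij})\ge0$. Under $\nu_{ij}$ its mean is $g_i=y_i(u_{ij}-\tau_{ij})$. Let $g_k$ be the largest of these means. By Feige's inequality [9], a sum of independent nonnegative variables with means at most $g$ exceeds its mean by at most $g$ with probability at least $1/13$. Hence the event

$$\mathcal G=\Bigl\{\sum_{i\in I,\,i\ne k}Y_i\le\sum_{i\in I}g_i\Bigr\}$$

has probability at least $1/13$ under $\prod_i\nu_{ij}$. The standard bound $H(\nu|\mu)\ge\nu(\mathcal G)\log(1/\mu(\mathcal G))-\log2$ now gives $P(\mathcal G)\ge2^{-13}e^{-13\kappa_j}$.

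The event $a_{kj}\le\tau_{kj}$ is independent of $\mathcal G$, and together they imply $\mathcal E_j$. By (12),

$$1-w\ge\prod_{j=0}^n\delta\,2^{-13}e^{-13\kappa_j}\ge(\delta/2)^{14(n+1)}.\qquad∎$$

Three linear examples show how far these bounds are sharp.

1. Let $K=\{-1,1\}^n$, and take the single inequality $\sum a_jx_j\ge n$ with random signs $a_j$. Then $w=1$ and $s=2^{-n}$.

2. Let $K=\{(j,j^2);\ j=1,\dots,M\}$. Take the inequalities $2jx_1-x_2\le j^2-1+\xi_j$ for $j=1,\dots,M$, where $\xi_j$ is $1$ with probability $1/M$ and $0$ otherwise. The $j$-th point is a solution if and only if $\xi_j=1$. The product of $k$ such systems has $n=2k$, $m=kM$, $s=M^{-k}$ and $w\ge(1-1/e)^k$.

3. Let $K$ be the nonnegative orthant. Take $x_j\le b_j$ for $j=1,\dots,n$ and $\sum x_j\ge\lambda-b_0$, with $b_0,\dots,b_n$ standard exponential. Then $s=e^{-\lambda}$ and $w=e^{-\lambda}\sum_{k=0}^n\lambda^k/k!$.

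By the first two examples, for any fixed $c>0$ and $n\ge2$, a factor valid in Theorem 1 for all $K$ must have logarithm of order at least $n\log(2+m/n)$. Letting $\lambda\to\infty$ in the third shows that the exponent in Theorem 3 must be at least $n$. Letting $\lambda\to0$ shows that the exponent in Theorem 4 cannot exceed $1/(n+1)$.

## 3 Concluding remarks

We close with some consequences and with the relation to earlier work.

1. Theorem 1 may be applied to the set of all points whose probability of success is at most $\sigma$. It then says that, except with probability $(100d(1+m/n))^n\sigma^c$, *every* solution of one sampled system solves a fresh system with probability greater than $\sigma$.

2. Let $A$ have independent centred Gaussian entries with arbitrary variances. Theorem 2, used at $x$ and $-x$, gives
$$\sum_i(Ax)_i^2/\operatorname{Var}(Ax)_i\le C(m+n)\quad\text{for all }x$$
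with probability at least $1-e^{-m-n}$ (terms of variance zero are omitted). For equal variances this is the classical bound on the spectral norm. For one polynomial $f$ with arbitrary independent coefficients and $q\ge Cn\log2d$, Theorem 2 and Markov's inequality give $|f(x)|\le e\,(E|f(x)|^q)^{1/q}$ for all $x\in\mathbb R^n$, with probability at least $1-2e^{-cq}$. This is a pointwise, distribution-free counterpart of the Kahane–Salem–Zygmund inequality [13].

3. The theorem of [17] has deterministic relatives for row-wise convex uncertainty [3] and for mixed quantifiers [12]. The merging of rows in the proof of Theorem 4 is the argument underlying these results. The sets $U_i$ there are a dual form of the Bernstein approximation of Nemirovski and Shapiro [16].

4. Bounds of Vapnik–Chervonenkis type [18] and the scenario approach [5] control the proportion of fresh constraints that a sampled solution violates. For identically distributed rows, [11] relates solvability to halfspace depth. These results allow dependence within a row, so by the disc example they cannot give Theorem 1. Independence of the entries is used in the classical argument by coordinatewise domination (cf. [4]), which settles the case $m=d=1$. Applied to (1), it gives only $w\le4^{m(n+1)}s^{1/2}$. We know of no earlier distribution-free bound with an exponent nearly linear in $n$.

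5. Several devices in the proofs are borrowed. Splitting a sum into its large terms and a bounded remainder is standard (see [15]). The random extraction in Lemma 2 is Dudley's [8], the resampling in Lemma 3 follows Clarkson and Shor [7], and the exchange of rows comes from [18]. In Theorem 3, the rounding is that of approximate counting for knapsack problems [10], and the counting by layers is as in [2]. Sharper conclusions are known for particular ensembles of random linear programs; see for instance [1].

6. The constant $c$ which our proof gives in Theorem 1 is very small. We do not know whether the factor $\log2n$ in Theorem 3 is necessary. Example 2 uses a nonconvex $K$, and it remains open whether $w\le C^ns^c$ holds for convex $K$ regardless of $m$.
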